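# Feedback stabilization on infinite-dimensional Banach manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Brockett's theorem, a driftless system with $m$ independent vector fields on a manifold of finite dimension greater than $m$ cannot be stabilized by a Lipschitz time-invariant feedback. We show that the opposite holds in infinite-dimensional Banach spaces. Suppose that finitely many smooth vector fields on a convex open set, two of them everywhere independent, generate a Lie algebra whose values are dense at every point. Then every point can be made globally asymptotically stable by a bounded Lipschitz time-invariant feedback. In a Hilbert space the feedback can be chosen smooth.

## 1 Introduction

A control system can be driven to a target in two ways. One may compute a control as a function of time, separately for each initial state, or one may prescribe the control once and for all as a function of the current state. The first is the problem of controllability, and the second that of feedback stabilization.

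Consider the driftless system
$$\dot x=u_1X_1(x)+\dots+u_mX_m(x) \tag{1}$$
given by a finite family $\mathcal F=\{X_1,\dots,X_m\}$ of smooth vector fields on a connected manifold $M$. Let $\mathrm{Lie}_x\mathcal F$ be the space of values at $x$ of the Lie algebra generated by $\mathcal F$. In finite dimensions, the theorem of Rashevsky (1938) and Chow (1939) says that (1) is controllable if $\mathrm{Lie}_x\mathcal F=T_xM$ everywhere.

Brockett (1983) discovered that controllability does not imply stabilizability. If $X_1(p),\dots,X_m(p)$ are independent and $m<\dim M<\infty$, then no $C^1$ feedback $u=u(x)$ makes $p$ asymptotically stable, whatever the brackets may be. Zabczyk (1989) extended this to continuous feedback with unique trajectories. The obstruction has been refined by Coron (1990), Kvalheim and Koditschek (2021), Kvalheim (2022), and Christopherson and Jafari (2026). For this reason nonholonomic systems are stabilized by feedback which depends on time (Coron 1992) or is discontinuous (Clarke *et al* 1997, Ancona and Bressan 1999).

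In infinite dimensions the natural hypothesis is that $\mathrm{Lie}_x\mathcal F$ be *dense* in $T_xM$ for every $x$. It implies density of the orbits in Banach spaces (Dudnikov and Samborskii 1980) and in complete Hilbert manifolds (Heintze and Liu 1999). Khajeh Salehani and Markina (2012) studied this condition on manifolds modelled on convenient spaces, and illustrated it with four trigonometric vector fields on the diffeomorphism group of the circle. For later developments see Kipka and Ledyaev (2014), Arguillère (2016), Agrachev *et al* (2016), and Glöckner and Hilgert (2020). All these results concern open-loop controls.

This raises a question which we have not found in the literature: *does Brockett's obstruction persist for these infinite-dimensional systems?* One might expect so, since infinitely many directions now lack a control. On the other hand, Brockett's argument rests on degree theory, which is no longer available.

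We prove that on Banach manifolds the obstruction disappears. Theorem 3.1 gives a globally stabilizing, bounded, Lipschitz, time-invariant feedback on any convex open subset of an infinite-dimensional Banach space, provided that $\mathrm{Lie}_x\mathcal F$ is dense and $X_1(x),X_2(x)$ are independent for all $x$. It has two consequences.

- Let $M$ be a Banach manifold, let the $m$ fields be independent at $p$, and let $\mathrm{Lie}_x\mathcal F$ be dense for $x$ near $p$. Then $p$ is locally stabilizable by Lipschitz feedback **if and only if $\dim M=m$ or $\dim M=\infty$** (Corollary 3.4).
- On a separable infinite-dimensional Hilbert manifold, if the two hypotheses of the theorem hold everywhere, global smooth stabilization is possible exactly when the manifold is contractible (Corollary 3.5).

The convergence to $p$ is in general not uniform on neighbourhoods of $p$, and Example 3.6 shows that this cannot be avoided. We do not treat non-normable model spaces.

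The proof starts from the flow of $X_1$ and alters it inside a locally finite family of small boxes. Following the idea of Wilson (1966), we call these alterations plugs. Section 2 constructs plugs which respect the constraint (1) and displace all trajectories crossing them along a prescribed Lie bracket. Section 3 arranges the plugs so that a Lyapunov function decreases. The ordered covering used there is in the spirit of Ancona and Bressan (1999). We finish with the diffeomorphisms of the circle.

## 2 Foundations: horizontal plugs

Throughout, $X_1,\dots,X_m$ are smooth vector fields, not necessarily complete, on an open subset of a separable real Banach space $E$.

**Definition 2.1.** A vector field is *horizontal* if it has the form $\sum u_iX_i$ with locally Lipschitz coefficients $u_i$, and *smooth horizontal* if the coefficients are smooth.

Let $X$ be smooth horizontal with $X(x_0)\ne0$, and let $H$ be a closed hyperplane of $E$ not containing $X(x_0)$. A *flow box* for $X$ at $x_0$ is a chart
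$$I\times B\ni(t,y)\mapsto e^{tX}(x_0+y),$$
where $I\subset\mathbb R$ and $B\subset H$ are small open balls about $0$. In this chart
$$X=\partial_t,\qquad X_i=a_i\partial_t+Y_i,\qquad Y_i(t,y)\in H, \tag{2}$$
and the fields $Y_i$ are smooth horizontal.

We call $X$ *nondegenerate* at $x_0$ if the vectors $(\operatorname{ad}X)^kX_i(x_0)$, with $k\geq 0$ and $1\le i\le m$, span a space of dimension at least four. Equivalently, the vectors $\partial_t^kY_i(0,0)$ span a space of dimension at least three.

We shall use two standard facts about bounded Lipschitz vector fields $A,A'$ on $H$. By Gronwall's inequality, a curve with $\|\dot y-A(y)\|\le\varepsilon$ on $[0,1]$ satisfies
$$\|y(1)-e^{A}y(0)\|\le\varepsilon e^{\operatorname{Lip}A}.$$
By Trotter's formula, $(e^{A/n}\circ e^{A'/n})^n\to e^{A+A'}$ uniformly. Note also that a finite composition of uniformly continuous maps changes uniformly little when its factors do.

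For open $O\subset H$, a *cut-off in $O$* is a bounded Lipschitz function on $H$, of either sign, whose support has positive distance from $H\setminus O$. Products with cut-offs are extended by zero. The next lemma is the usual averaging principle.

**Lemma 2.2.** Let $\varphi$ be a cut-off in a ball $B$, and let $A,A'$ be bounded Lipschitz fields on $B$. Suppose a $C^1$ map $Q:B\to H$ satisfies
$$\|Q\|\le\varepsilon,\qquad \|A'-dQ(A')-A\|\le\varepsilon .$$
Then $\sup\|e^{\varphi A'}-e^{\varphi A}\|\le C\varepsilon$, where $C$ depends only on $\varphi$ and $A$.

*Proof of Lemma 2.2.* Both maps fix the points outside $B$. If $\dot y=\varphi A'(y)$ in $B$, then $z=y-Q(y)$ satisfies $\dot z=(\varphi A)(y)+O(\varepsilon)=(\varphi A)(z)+O(\varepsilon)$. Apply Gronwall's inequality. Q.E.D.

The following is a weak form, for Banach spaces, of the existence of nonsingular controls due to Coron (1992); see also Sontag (1995).

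**Lemma 2.3.** If $X_1(x_0)\neq0$ and $\mathrm{Lie}_{x_0}\mathcal F$ is infinite dimensional, then there is a smooth horizontal field $X$ near $x_0$, nondegenerate at $x_0$, with $X(x_0)=X_1(x_0)$.

*Proof of Lemma 2.3.* Use (2) in a flow box for $X_1$, and put $Y_0=\partial_t$. Let $\mathcal I$ be the span of the fields
$$\operatorname{ad}Y_{j_1}\cdots\operatorname{ad}Y_{j_r}Y_i,\qquad r\ge0,\quad j_1,\dots,j_r\ge0,\quad i\ge1 .$$
They take values in $H$. The module over the smooth functions generated by $Y_0$ and $\mathcal I$ is a Lie algebra containing $\mathcal F$. Hence $\mathcal I(x_0)$ is infinite dimensional.

Let $c_j(\tau)=\sum_nc_{jn}\tau^n$, $0\le j\le m$, be polynomials with $c(0)=(1,0,\dots,0)$. Define $\tau(t)$ by $d\tau/dt=1/c_0(\tau)$ and $\tau(0)=0$, and set $X=\sum c_j(\tau)Y_j$. Then $X(x_0)=X_1(x_0)$ and $X\tau=1$.

On combinations of elements of $\mathcal I$ with coefficients depending on $\tau$, the operator $\operatorname{ad}X$ acts as $\partial_\tau+C(\tau)$, where $C(\tau)=\sum c_j(\tau)\operatorname{ad}Y_j$. The formal series
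$$P(\tau)=\sum_{r\ge0}\int_{0<\tau_1<\dots<\tau_r<\tau}C(\tau_1)\cdots C(\tau_r)\,d\tau_1\cdots d\tau_r$$
satisfies $P'=PC$. Therefore, for $i\geq1$, the vector
$$w_{ik}(c):=\tfrac1{k!}(\operatorname{ad}X)^kY_i(x_0)$$
is the coefficient of $\tau^k$ in $(P(\tau)Y_i)(x_0)$. It is a polynomial in the $c_{jn}$ with $n<k$. Let $\mathcal S(c)\subset H$ be the span of these vectors. It suffices to find $c$ with $\dim\mathcal S(c)\ge3$.

Suppose there is none. Choose $c^*$ for which $\mathcal S=\mathcal S(c^*)$ has maximal dimension, and choose $K\ge1$ such that the $w_{ik}(c^*)$ with $k\le K$ span $\mathcal S$. Changing the coefficients $c_{jn}$ with $n\ge K$ does not change these vectors, so by maximality it does not change $\mathcal S(c)$. Thus all partial derivatives at $c^*$ of all the $w_{ik}$ with respect to such coefficients lie in $\mathcal S$.

Take $n_1,\dots,n_r\ge K$ and $k=\sum(n_s+1)$, and differentiate $w_{ik}$ with respect to $c_{j_1n_1},\dots,c_{j_rn_r}$. For reasons of degree only the $r$-fold integral contributes, and we obtain
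$$\int_{[0,1]^r}\tau_1^{n_1}\cdots\tau_r^{n_r}\,\beta(\tau_1,\dots,\tau_r)\,d\tau_1\cdots d\tau_r\in\mathcal S .$$
Here $\beta$ equals $\operatorname{ad}Y_{j_{\sigma(1)}}\cdots\operatorname{ad}Y_{j_{\sigma(r)}}Y_i(x_0)$ on the simplex $\tau_{\sigma(1)}<\dots<\tau_{\sigma(r)}$. So all moments of $(\tau_1\cdots\tau_r)^K\beta$ vanish modulo $\mathcal S$, and $\beta$ takes values in $\mathcal S$. This gives $\mathcal I(x_0)\subset\mathcal S$, a contradiction. Q.E.D.

We come to the main construction of this section.

**Lemma 2.4.** (Plugs). Suppose $X_1(x_0),\dots,X_m(x_0)$ span at least two dimensions. Let $X$ be nondegenerate at $x_0$, and let $w\in\mathrm{Lie}_{x_0}\mathcal F\setminus\mathbb RX(x_0)$. Then there are a flow box $I\times B$ for $X$ and a smooth, bounded, Lipschitz field $Z:I\times B\to H$, with $Z(0,0)=w$, having the following property.

For every $a<b$ in $I$, every open $O\subset B$, every cut-off $\varphi$ in $O$ and every $\varepsilon>0$, there is a horizontal field $f=X+\sum u_iX_i$ such that:

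(i) the $u_i$ vanish outside a closed subset of $\mathbb R\times H$ contained in $(a,b)\times O$;

(ii) each trajectory of $f$ starting in $[a,b)\times O$ stays there until, after a finite time, it reaches $\{b\}\times O$;

(iii) the trajectory starting at $(a,y)$ reaches a point $(b,y')$ with $\|y'-e^{\varphi Z(a,\cdot)}(y)\|<\varepsilon$.

If $E$ is a Hilbert space, $f$ can be chosen smooth horizontal.

We shall build $f$ from thin layers, in each of which the trajectories slide rapidly along a graph $t=g(y)$. Producing a bracket requires the fields $Y_i(t,\cdot)$ at different heights $t$ in an arbitrary order, whereas disjoint layers can be crossed only from bottom to top. Claim 2.4.2 resolves this conflict.

*Proof of Lemma 2.4.* Choose $H$ to contain $w$. In (2) some $Y_i(0,0)$ is nonzero, say $Y_1(0,0)$. Take $\eta\in H^*$ not vanishing on it. Divide $Y_1$ by $\eta(Y_1)$, and then add suitable multiples of it to the other $Y_i$, so that
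$$\eta(Y_i)\equiv1\qquad\text{for all } i.$$
This changes neither the module generated by the $Y_i$ nor the span of their $t$-derivatives at the origin.

Let $\mathfrak l$ be the Lie algebra generated by all the $\partial_t^kY_i$. The module generated by $\partial_t$ and $\mathfrak l$ is a Lie algebra containing $\mathcal F$. Since $w\in H$, there is $Z\in\mathfrak l$ with $Z(0,0)=w$.

The fields $Y_i-Y_1$ and $\partial_t^kY_i$, $k\ge1$, take values in $\ker\eta$. By nondegeneracy two of them, $G_1$ and $G_2$, are independent at the origin. Choose $\ell_1,\ell_2\in H^*$ with $\ell_r(G_s(0,0))=\delta_{rs}$.

Only finitely many derivatives of the $Y_i$ will occur, their number depending on $Z,G_1,G_2$ alone. Take the box so small that they are bounded. For a convex combination $\bar A$ of fields $Y_i(t,\cdot)$, put
$$\xi_r(y)=\ell_r\big(e^{-\eta(y)\bar A}y\big),\qquad r=1,2. \tag{3}$$
Since $\eta(\bar A)=1$, we have $d\xi_r(\bar A)=0$. On $\ker\eta$ we have $d\xi_r=\ell_r+O(\|y\|)$, uniformly in $\bar A$. Shrink the box once more so that, uniformly in $\bar A$:

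- the $\xi_r$ are defined on $B$ and have bounded derivatives up to order three;
- the matrix $\big(d\xi_r(G_s(t,\cdot))\big)$ is within $1/4$ of the identity for all $t\in I$.

This is the required box. Now fix $a,b,O,\varphi,\varepsilon$. Call each field $Y_i(t,\cdot)$ with $a<t<b$ a *letter* of *height* $t$. A *word* is a finite composition of maps $e^{\psi A}$, where $A$ is a letter and $\psi$ a cut-off in $O$.

**Claim 2.4.1.** The map $e^{\varphi Z(a,\cdot)}$ is a uniform limit of words.

*Proof of Claim 2.4.1.* Uniform limits of words are uniformly continuous, so they are closed under composition. Let $\mathcal A$ be the set of bounded Lipschitz fields on $H$ whose flow maps, for all real times, are such limits. By Trotter's formula $\mathcal A$ is a vector space. By Gronwall's inequality it contains every Lipschitz field which is a uniform limit of its elements.

Call a field $A$ on $B$ *available* if $\psi A\in\mathcal A$ for all cut-offs $\psi$ in $O$. Letters are available. Taking difference quotients, so are the fields $\partial_t^kY_i(a,\cdot)$ occurring in $Z$.

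It remains to show that if $A,A'$ are available and smooth, with bounded derivatives up to order two, then $[A,A']$ is available. Given $\psi$, take a cut-off $\chi$ in $O$ equal to $1$ on a uniform neighbourhood of $\operatorname{supp}\psi$, and put $\Phi_s=e^{s\chi A}$. For small $s$ this is the smooth flow of $A$ near $\operatorname{supp}\psi$, and
$$\Phi_{-s}\circ e^{\sigma(\psi\circ\Phi_{-s})A'}\circ\Phi_s=e^{\sigma\psi\,\Phi_s^*A'}\qquad(\sigma\in\mathbb R).$$
Hence $\psi\,(\Phi_s^*A'-A')/s\in\mathcal A$. These fields converge uniformly to $\psi[A,A']$ as $s\to0$. Q.E.D.

Fix a word within $\varepsilon/2$ of $e^{\varphi Z(a,\cdot)}$. Choose a list of letters
$$A_j=Y_{i_j}(t_j,\cdot),\qquad a<t_1\le\dots\le t_N<b,$$
containing all letters of this word. For $q\in\mathbb R^{N-1}$, or a function $q$ with such values, write
$$\bar A=\frac1N\sum_{j=1}^N A_j,\qquad D_j=A_{j+1}-A_j,\qquad q\cdot D=\sum_{j<N} q^jD_j,\qquad A[q]=\bar A+q\cdot D .$$
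Define $\xi_r$ by (3), and let $d_r(y)\in\mathbb R^{N-1}$ have components $d\xi_r(D_j)(y)$. Then
$$\eta(A[q])=1,\qquad d\xi_r(A[q])=\langle q,d_r\rangle. \tag{4}$$

Each $G_s(a,\cdot)$ is a uniform limit of linear combinations of letters with coefficient sum zero. So we may take the list large enough that, for two constant vectors $\zeta_1,\zeta_2$, the matrix $(\langle\zeta_s,d_r\rangle)$ is within $1/2$ of the identity on $B$. The Gram determinant of $d_1,d_2$ is then bounded away from zero.

**Claim 2.4.2.** There is $\kappa>0$, depending only on the list, with the following property. Let $c_1,\dots,c_n\in\mathbb R^{N-1}$ satisfy $|c_k|\le\kappa$, and let $\varphi_1,\dots,\varphi_n$ be cut-offs in $O$. Then there are smooth Lipschitz maps
$$q_k:B\to\big[-\tfrac1{3N},\tfrac1{3N}\big]^{N-1},\qquad q_1\le q_2\le\dots\le q_n\ \text{ componentwise},$$
such that each $e^{\varphi_kA[q_k]}$ is uniformly as close as we wish to $e^{\varphi_kA[c_k]}$.

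*Proof of Claim 2.4.2.* Let $d_1^*,d_2^*$ be the basis of $\operatorname{span}(d_1,d_2)$ dual to $d_1,d_2$. Put $c_{k2}=\langle c_k,d_1\rangle d_1^*$ and $c_{k1}=c_k-c_{k2}$, so that $c_{kr}\perp d_r$.

For an index $\alpha=(r,j)$, with $r\in\{1,2\}$ and $1\le j<N$, let $e_\alpha$ be the $j$th unit vector of $\mathbb R^{N-1}$, and put
$$\xi_\alpha=\xi_r,\qquad b_\alpha=\langle e_\alpha,d_r\rangle,\qquad z_{k\alpha}=b_\alpha c_{kr}/|d_r|^2 .$$
The functions $b_\alpha$ and $z_{k\alpha}$ are smooth and bounded, with bounded first derivatives, and
$$c_k=\sum_\alpha b_\alpha z_{k\alpha},\qquad z_{k\alpha}\perp d_r,\qquad |b_\alpha z_{k\alpha}|\le C|c_k|. \tag{5}$$

We choose three families of smooth $1$-periodic functions.

- Functions $\beta_\alpha\ge0$ with mean $1$ and disjoint supports, and functions $\tilde\beta_\alpha$ equal to $1$ on $\operatorname{supp}\beta_\alpha$ and to $0$ on the other supports.
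- Functions $\gamma_1,\dots,\gamma_n$ with values in $[0,1]$ and disjoint supports, each equal to $1$ on some interval.
- For a small $\nu>0$, functions $0<v_1\le\dots\le v_n\le\nu$ such that the numbers
$$\mu_{kl}=\int_0^1\frac{\gamma_l}{v_k}\Big/\int_0^1\frac1{v_k}$$
satisfy $|\mu_{kl}-\delta_{kl}|\le\nu$.

To obtain the last family, concentrate $1/v_k$ where $\gamma_k=1$. Multiplying $v_k$ by a constant does not change $\mu_{kl}$, so the inequalities between the $v_k$ can then be arranged.

For small $\rho>0$, write $\theta=\eta(y)/\rho$ and $\theta_\alpha=\xi_\alpha(y)/\rho^2$, and define
$$q_k=\sum_\alpha\beta_\alpha(\theta)\Big(v_k(\theta_\alpha)\,e_\alpha+b_\alpha\sum_l\gamma_l(\theta_\alpha)\,z_{l\alpha}\Big).$$
Only $v_k$ depends on $k$, so the $q_k$ increase with $k$. Since the $\gamma_l$ have disjoint supports, $|q_k|\le C'(\nu+\kappa)$ with $C'$ independent of $n$. This fixes $\kappa$.

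Let $\Gamma_\alpha$ and $K_{kl}$ be periodic solutions of
$$\Gamma_\alpha'=\beta_\alpha-1,\qquad v_kK_{kl}'=\gamma_l-\mu_{kl},$$
and put
$$Q_k=\rho^2\sum_{\alpha,l}\tilde\beta_\alpha(\theta)K_{kl}(\theta_\alpha)\,z_{l\alpha}\cdot D+\rho\sum_\alpha\Gamma_\alpha(\theta)\,b_\alpha z_{k\alpha}\cdot D .$$
By (4) and (5), along $A[q_k]$ we have
$$\dot\theta=\rho^{-1},\qquad \tilde\beta_\alpha\dot\theta_\alpha=\rho^{-2}\beta_\alpha\, v_k(\theta_\alpha)\,b_\alpha .$$
It follows that
$$A[q_k]-dQ_k(A[q_k])=A[c_k]+\sum_\alpha\beta_\alpha\Big(v_ke_\alpha+b_\alpha\sum_l(\mu_{kl}-\delta_{kl})z_{l\alpha}\Big)\cdot D+O(\rho).$$
The sum is $O(\nu)$, uniformly in $\rho$. Choose first $\nu$ and then $\rho$ small, and apply Lemma 2.2. Q.E.D.

Every letter in the list is $A[c]$ for a constant $c$, and
$$A[c]=\lambda^{-1}A[\lambda c]+(1-\lambda^{-1})A[0]\qquad(\lambda>0).$$
By Trotter's formula, our word is therefore a uniform limit of compositions of maps $e^{\varphi_kA[c_k]}$ with $|c_k|\le\kappa$. By Claim 2.4.2, we can fix a composition
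$$e^{\varphi_nA[q_n]}\circ\dots\circ e^{\varphi_1A[q_1]},\qquad q_1\le\dots\le q_n, \tag{6}$$
within $3\varepsilon/4$ of $e^{\varphi Z(a,\cdot)}$.

**Claim 2.4.3.** There are smooth Lipschitz functions $g_1\le\dots\le g_n$ from $B$ to $[t_1,t_N]$, and bounded, Lipschitz, smooth horizontal fields $R_k(t,y)\in H$, such that each $e^{\varphi_kR_k(g_k(\cdot),\cdot)}$ is uniformly as close as we wish to $e^{\varphi_kA[q_k]}$.

*Proof of Claim 2.4.3.* Let $0<\nu<1/(6N)$. Take a smooth nondecreasing function $S$ equal to $0$ on $(-\infty,-\nu]$ and to $1$ on $[\nu,\infty)$. For $|q^j|\le1/(3N)$ define
$$S_j(\theta,q)=S\big(2\operatorname{dist}(\theta,\mathbb Z)-j/N+q^j\big)\quad(1\le j<N),\qquad S_0=1,\quad S_N=0 .$$
These functions are smooth, being constant near the corners of $\operatorname{dist}(\theta,\mathbb Z)$. Put $\pi_j=S_{j-1}-S_j$ and
$$T=\sum_j\pi_jt_j=t_1+\sum_{j<N}(t_{j+1}-t_j)S_j .$$
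The function $T$ is nondecreasing in each $q^j$.

Evaluating $\pi_j$ and $T$ at $(\theta,q_k(y))$, set
$$F_k(\theta,y)=\sum_j\pi_jY_{i_j}(T,y).$$
Outside a set of $\theta$ of measure $O(\nu)$ per period, one $\pi_j$ equals $1$ and the others vanish, so that $F_k=A_1+\sum S_jD_j$. The mean of $S_j$ is $1-j/N+q^j+O(\nu)$. Hence the mean $\bar F_k$ of $F_k$ over a period is $A[q_k]+O(\nu)$.

Now substitute $\theta=\eta(y)/\rho$, with a new small $\rho$, and define
$$g_k(y)=T(\theta,q_k(y)),\qquad R_k(t,y)=\sum_j\pi_j(\theta,q_k(y))\,Y_{i_j}(t,y).$$
The $g_k$ increase with $k$ because the $q_k$ do. Since $\eta(F_k)=1$, Lemma 2.2 applies with $Q=\rho\int_0^\theta(F_k-\bar F_k)\,d\theta$, when first $\nu$ and then $\rho$ is chosen small. Q.E.D.

We can now define $f$. Let $\omega\ge0$ be smooth, supported in $(0,1)$, with integral $1$. For $\tau>0$ with $t_N+n\tau<b$, put
$$\sigma_k=\frac{t-g_k(y)}\tau-(k-1),\qquad f=\partial_t+\frac1\tau\sum_k\omega(\sigma_k)\,\varphi_k(y)\,\big(R_k+dg_k(R_k)\,\partial_t\big).$$
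This field is horizontal and satisfies (i).

Because $g_1\le\dots\le g_n$, the layers $\{0<\sigma_k<1\}$ are disjoint and lie one above another in the order of $k$. Outside them $f=\partial_t$. In the $k$th layer $\dot\sigma_k=1/\tau$ and
$$\frac{dy}{d\sigma_k}=\omega(\sigma_k)\,\varphi_k(y)\,R_k(g_k(y),y)+O(\tau).$$
Moreover $y$ moves only within $\operatorname{supp}\varphi_k\subset O$. So a trajectory crosses the layers above it once each, in order, which proves (ii).

As $\tau\to0$, the map given by crossing the $k$th layer converges uniformly to $e^{\varphi_kR_k(g_k(\cdot),\cdot)}$. Together with (6) and Claim 2.4.3, this proves (iii).

In a Hilbert space, use smooth partitions of unity to replace the $\varphi_k$ in the formula for $f$ by uniformly close smooth functions with closed supports in $O$. Properties (i) and (ii) are unaffected, and (iii) persists by Gronwall's inequality. This completes the proof of Lemma 2.4. Q.E.D.

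## 3 Stabilizability

A *feedback* for (1) is a locally Lipschitz map $u$ from the state space to $\mathbb R^m$. It defines the closed-loop system
$$\dot x=\sum_{i=1}^m u_i(x)X_i(x). \tag{7}$$
An equilibrium $p$ of (7) is *stable* if, for every neighbourhood of $p$, all solutions starting close enough to $p$ exist and stay in that neighbourhood for all positive times. It is *asymptotically stable* if, in addition, all solutions starting near $p$ converge to $p$. It is *globally* asymptotically stable if moreover every solution exists for all positive times and converges to $p$.

**Theorem 3.1.** Let $\Omega$ be a convex open subset of an infinite-dimensional real Banach space $E$. Let $\mathcal F=\{X_1,\dots,X_m\}$ be smooth vector fields on $\Omega$ such that, for every $x\in\Omega$,

(a) $\mathrm{Lie}_x\mathcal F$ is dense in $E$;

(b) $X_1(x)$ and $X_2(x)$ are linearly independent.

Then for each $p\in\Omega$ there is a bounded Lipschitz map $u:\Omega\to\mathbb R^m$, with $u(p)=0$, such that $p$ is globally asymptotically stable for (7). If $E$ is a Hilbert space, $u$ can also be taken of class $C^\infty$.

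By (a), $E$ is separable. We take $p=0$ and write $\Omega^*=\Omega\setminus\{0\}$. With $P_\Omega$ the Minkowski functional of $\Omega$, put
$$V(x)=\|x\|-\log\big(1-P_\Omega(x)\big).$$
This function is convex and locally Lipschitz, $V(0)=0$, $V(x)\ge\|x\|$, and its sublevel sets are closed in $E$.

The one-sided directional derivative $V'(x;v)$ is sublinear in $v$ and upper semicontinuous in $(x,v)$. Thus the sets
$$\Delta(x)=\{v:\ V'(x;v)<-\tfrac12\|v\|\},\qquad x\in\Omega^*,$$
are convex, and the condition $v\in\Delta(x)$ is open in $(x,v)$. These sets are nonempty, since $V'(x;-x)\le-V(x)\le-\|x\|$.

The next lemma is the step which fails in every finite dimension. It is a version of the failure of Brouwer's theorem in infinite-dimensional normed spaces; cf. Dugundji (1951).

**Lemma 3.2.** There is a continuous vector field $W$ on $\Omega^*$ with $W(x)\in\Delta(x)\setminus\mathbb RX_1(x)$ for all $x$.

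*Proof of Lemma 3.2.* A partition of unity gives a continuous field of functionals on $\Omega$ equal to $1$ on $X_1$. Their kernels form a locally trivial Banach bundle, which is trivial because $\Omega$ is paracompact and contractible. So there are a Banach space $H$ and isomorphisms $J_x:\mathbb R\times H\to E$, continuous in $x$, with $J_x(1,0)=X_1(x)$.

Cover $\Omega^*$ by countably many open sets $O_i$, and choose open balls $B_i\subset\mathbb R\times H$ such that $J_xB_i\subset\Delta(x)$ for $x\in O_i$. Since the dimension is infinite, we can choose $z_i\in B_i$ inductively so that $(1,0),z_1,z_2,\dots$ are linearly independent. Take
$$W(x)=J_x\sum_i\psi_i(x)z_i,$$
where $(\psi_i)$ is a locally finite partition of unity subordinate to $(O_i)$. Q.E.D.

Let $e(x)>0$ be half the distance from $0$ to the segment $[X_1(x),W(x)]$, and put
$$K_0(x)=\{v:\|v-X_1(x)\|<e(x)\},\qquad K_1(x)=\{v\in\Delta(x):\|v-W(x)\|<e(x)\}.$$
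A *$K_i$-curve* is a $C^1$ curve in $\Omega^*$ whose velocity at each of its points $x$ is a nonnegative multiple of a vector in $K_i(x)$.

Fix $x_0\in\Omega^*$. Lemma 2.3 gives a nondegenerate $X$ with $X(x_0)=X_1(x_0)$. By (a) there is $w\in\mathrm{Lie}_{x_0}\mathcal F$ so close to $W(x_0)$ that $w\in K_1(x_0)\setminus\mathbb RX_1(x_0)$. By (b), Lemma 2.4 applies and gives a flow box and a field $Z$. Shrink the box so that its chart is bi-Lipschitz, $X\in K_0$ and $Z\in K_1$ on it, and $\|X\|$, $\|Z\|$ lie between two positive constants.

By the Hahn–Banach theorem, some functional of norm one is at least $2e(x_0)$ on $[X_1(x_0),W(x_0)]$. Multiplying it by a large constant, we find $\lambda\in E^*$, $\Lambda>0$ and $0<r\le\min(1,\|x_0\|/6)$ such that the open ball $U$ of radius $3r$ about $x_0$ has these properties:

- $U$ lies in the concentric flow box of half the size;
- $V$ is $\Lambda$-Lipschitz on $U$;
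- $\lambda(v)\ge2\|v\|$ whenever $x\in U$ and $v\in K_0(x)\cup K_1(x)$.

Put $n(x)=|\lambda(x-x_0)|+\|x-x_0\|$. The lens-shaped set $\{n<r\}$ is an open neighbourhood of $x_0$, so countably many such lenses cover $\Omega^*$. Denote their data by $x_j,r_j,\lambda_j,n_j,\Lambda_j,U_j,X^j,Z^j$, for $j\ge1$.

Set $\varepsilon_j=2^{-j}r_j/(8(\Lambda_j+2))$ and
$$C_j=\{n_j\le r_j-\varepsilon_j\}\cap\bigcap_{i<j}\{n_i\ge r_i+\varepsilon_i\},\qquad N_j=\{n_j<r_j\}\cap\bigcap_{i<j}\{n_i>r_i\}.$$
The open sets $N_j$ are disjoint, and $N_j$ contains a uniform neighbourhood of $C_j$. They form a locally finite family in $\Omega^*$, since the $i$th lens misses $N_j$ for $j>i$. We call the $C_j$ *cells*.

**Lemma 3.3.** There is a continuous function $L$ on $\Omega$, uniformly continuous on each $U_j$, with $V/2\le L\le2V$, whose increment along a curve of length $l$ is at most

(i) $-l/4$, for a $K_1$-curve;

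(ii) $(\Lambda_j+1)\,l$, for a $K_0$-curve in $U_j$;

(iii) $-l$, for a $K_0$-curve which meets no cell.

*Proof of Lemma 3.3.* Along a $K_0$- or $K_1$-curve in $U_j$, both functions
$$h_j^\pm(x)=\lambda_j(x-x_j)\pm\big(\|x-x_j\|-r_j\big)$$
increase at rate at least $\|\dot x\|$. Let $\hat h_j^\pm$ be their truncations to $[-\varepsilon_j,\varepsilon_j]$. Let $\beta_j:E\to[0,1]$ be $r_j^{-1}$-Lipschitz, equal to $1$ where $\|x-x_j\|\le2r_j$ and to $0$ outside $U_j$. Define
$$\Theta_j=(\Lambda_j+2)\,\beta_j\,(\hat h_j^++\hat h_j^-),\qquad L=V-\sum_j\Theta_j .$$
Each $\Theta_j$ is Lipschitz and $|\Theta_j(x)|\le2^{-j-2}\min(1,\|x\|)$. This gives the continuity statements and the comparison with $V$.

Along a $K_0$- or $K_1$-curve, only the derivative of $\beta_j$ can contribute negatively to $\dot\Theta_j$. Hence almost everywhere
$$\dot\Theta_j\ge-2^{-j-2}\|\dot x\| .$$
By monotone convergence the series can be integrated term by term, and (i) and (ii) follow.

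Suppose $x\in\Omega^*$ lies in no cell, and let $j$ be the first index with $n_j(x)<r_j+\varepsilon_j$. Then $|n_j(x)-r_j|<\varepsilon_j$. So $\beta_j=1$ near $x$, and one of $|h_j^+(x)|$, $|h_j^-(x)|$ is less than $\varepsilon_j$. At almost every time at which the curve is at such a point, $\dot\Theta_j\ge(\Lambda_j+2)\|\dot x\|$ and $\dot V\le\Lambda_j\|\dot x\|$. This proves (iii). Q.E.D.

Thus the flow of $X_1$ already decreases $L$ outside the cells. It remains to fill the cells with plugs.

*Proof of Theorem 3.1.* For each nonempty cell choose $d_j>0$ such that the $5d_j$-neighbourhood of $C_j$ lies in $N_j$. Let $\chi_j:E\to[0,1]$ be locally Lipschitz, supported in $N_j$, and equal to $1$ on the $4d_j$-neighbourhood of $C_j$. In the Hilbert case take it smooth. The horizontal field
$$\hat X=X_1+\sum_j\chi_j\,(X^j-X_1)$$
takes values in the convex sets $K_0(x)$. In particular it has no zeros.

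*Insertion of the plugs.* Fix a cell, drop the index $j$, and use the coordinates $(t,y)$ of its flow box. Distances are still measured in $E$. Let $\psi:E\to[0,1]$ be Lipschitz, equal to $1$ within distance $d$ of $C$ and to $0$ beyond distance $2d$. For $\delta>0$ and integers $k$ with $k\delta\in I$, put
$$O_k=\{y:\operatorname{dist}((k\delta,y),C)<3d\},\qquad \Pi_k=(k\delta,(k+1)\delta)\times O_k,\qquad \varphi_k(y)=R\delta\,\psi(k\delta,y),$$
where the constant $R>0$ is chosen below.

The function $\varphi_k$ is a cut-off in $O_k$. For small $\delta$, the closures of the finitely many boxes $\Pi_k$ lie in the open $4d$-neighbourhood of $C$, where $\hat X=\partial_t$. Every point of $C$ then lies in some $\Pi_k$ or on its bottom $\{k\delta\}\times O_k$.

For a point on the bottom of $\Pi_k$, consider the following model path. It follows $\varphi_kZ(k\delta,\cdot)$ for unit time, and then $\partial_t$ for time $\delta$. The first part is a $K_1$-curve, of length $l_1$, and the second is a $K_0$-curve, of length $l_0$. For a constant $c$ depending only on the flow box,
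$$\delta/c\le l_0\le c\delta,\qquad l_1\le cR\delta .$$
Choose $R=8c^2(\Lambda+2)$, and then $\delta$ so small that also $c(R+1)\delta<d$.

If the second part misses $C$, it meets no cell, and Lemma 3.3 (i) and (iii) apply. If it meets $C$, then $\psi=1$ on the whole path, so
$$l_1\ge R\delta/c\ge8(\Lambda+2)\,l_0,$$
and we use Lemma 3.3 (i) and (ii). In both cases $L$ decreases along the model path by at least $(l_0+l_1)/8$.

Now replace $\hat X$ on $\Pi_k$ by the field of Lemma 2.4 for the cut-off $\varphi_k$. Since $l_0\ge\delta/c$ and $L$ is uniformly continuous on $U$, we can take the error $\varepsilon$ in that lemma so small that every passage from the bottom of $\Pi_k$ to its top satisfies
$$L(x_{\rm out})\le L(x_{\rm in})-\tfrac1{10}\|x_{\rm out}-x_{\rm in}\|. \tag{8}$$

Do this for all boxes of all cells. The boxes are disjoint and form a locally finite family in $\Omega^*$. We obtain a horizontal field $f=\sum u_i^0X_i$ on $\Omega^*$, with smooth coefficients in the Hilbert case. By Lemma 2.4 (ii), it has no zeros.

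*Convergence and stability.* Let $x(s)$, $0\le s<s_+$, be a maximal trajectory of $f$ in $\Omega^*$, and let $\mathcal T$ be the set of times at which it is in no box. Near the boundary of a box $f=\partial_t$, so a box can be entered only through its bottom. It is left through its top after a finite time. Hence $\sup\mathcal T=s_+$.

A passage through a given box has displacement bounded below by a positive constant. By local finiteness, a compact time interval therefore contains only finitely many passages. Between passages the trajectory follows $\hat X$ and meets no cell. Lemma 3.3 (iii) and (8) give
$$L(x(s'))\le L(x(s))-\tfrac1{10}\|x(s')-x(s)\|\qquad\text{for } s<s' \text{ in }\mathcal T. \tag{9}$$

Since $L\ge0$ and $E$ is complete, $x(s)$ converges to some $x_\infty$ as $s\to s_+$ in $\mathcal T$. We have $x_\infty\in\Omega$, because $V\le2L$ stays bounded along $\mathcal T$ and the sublevel sets of $V$ are closed.

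Suppose $x_\infty\ne0$. A neighbourhood of $x_\infty$ meets only finitely many boxes, and passages through them have displacement bounded below. Both ends of a late passage are arbitrarily close to $x_\infty$, so there are no late passages. Then the whole trajectory converges to $x_\infty$. This is impossible for a maximal trajectory, since $f$ is locally Lipschitz and $f(x_\infty)\neq0$. Therefore $x_\infty=0$.

Since $r_j\le\|x_j\|/6$, the norms of two points in the closure of one box differ by a factor of at most $2$. Consequently $x(s)\to0$ as $s\to s_+$ without restriction to $\mathcal T$. Moreover, with $s_0=\min\mathcal T$, inequality (9) yields
$$\|x(s_0)\|\le2\|x(0)\|,\qquad \sup_s\|x(s)\|\le8V(x(s_0)). \tag{10}$$
As $V$ is continuous and $V(0)=0$, trajectories starting near $0$ stay near $0$.

*Regularity at the origin.* We finally slow the trajectories down. Cover $\Omega^*$ by countably many balls $B(z_i,\rho_i)$ such that $4\rho_i\le\|z_i\|$, $B(z_i,2\rho_i)\subset\Omega$, and $u^0$ is bounded and Lipschitz on $B(z_i,2\rho_i)$. Let $b_i:E\to[0,1]$ be Lipschitz, equal to $1$ on $B(z_i,\rho_i)$ and to $0$ outside $B(z_i,3\rho_i/2)$. The functions $\psi_i=b_i\prod_{l<i}(1-b_l)$ form a locally finite partition of unity on $\Omega^*$. Put
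$$u=\sum_ic_i\psi_iu^0,$$
with $c_i>0$ so small that the $i$th term, extended by zero, has supremum norm and Lipschitz constant at most $2^{-i}$. Then $u$ is bounded and Lipschitz, and $u(0)=0$.

On $\Omega^*$ the right-hand side of (7) is a positive multiple of $f$, so its maximal trajectories are reparametrizations of those of $f$. They converge to $0$ and obey the bounds (10). By uniqueness they cannot reach the equilibrium in finite time, so they exist for all positive times.

In the Hilbert case, take each $b_i$ smooth with bounded derivatives of every order. Take the balls so small that $u^0$ has bounded derivatives up to order $k_i=\lceil1/\|z_i\|\rceil$ on $B(z_i,2\rho_i)$, and require the $i$th term to have $C^{k_i}$-norm at most $2^{-i}$. On $\{\|x\|<1/(2k)\}$ only terms with $k_i\ge k$ occur, so the series converges there in $C^k$. Away from $0$ it is locally finite. Hence $u$ is smooth. Q.E.D.

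**Corollary 3.4.** Let $X_1,\dots,X_m$ be smooth vector fields on a Banach manifold $M$, linearly independent at $p$, with $\mathrm{Lie}_x\mathcal F$ dense in $T_xM$ for all $x$ near $p$. Then a Lipschitz feedback defined near $p$ can make $p$ asymptotically stable if and only if $\dim M=m$ or $\dim M=\infty$.

*Proof of Corollary 3.4.* Work in a chart centred at $p$. If $\dim M=m$, solve $\sum u_i(x)X_i(x)=-x$. If $\dim M=\infty$, density forces $m\ge2$, and Theorem 3.1 applies in a small ball.

Let $m<\dim M<\infty$. By Brockett (1983) and Zabczyk (1989), stabilizability requires the vectors $\sum u_iX_i(x)$, with $x$ in any given neighbourhood of $p$, to cover a neighbourhood of $0$. But for $x$ near $p$ they omit all nonzero multiples of a fixed vector outside $\operatorname{span}\{X_i(p)\}$. Q.E.D.

**Corollary 3.5.** Let $M$ be a connected, separable, metrizable smooth manifold modelled on $\ell^2$. Let $\mathcal F$ be a finite family of smooth vector fields with $\mathrm{Lie}_x\mathcal F$ dense in $T_xM$ and $X_1(x),X_2(x)$ independent for all $x$. Then a given point $p$ can be made globally asymptotically stable by a smooth feedback if and only if $M$ is contractible.

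*Proof of Corollary 3.5.* Homotopy equivalent manifolds of this kind are diffeomorphic (Burghelea and Kuiper 1969, Eells and Elworthy 1970). A contractible one is thus diffeomorphic to $\ell^2$, and Theorem 3.1 applies.

Conversely, suppose $p$ is globally asymptotically stable. By stability and continuous dependence on initial data, the flow carries any compact set into a coordinate ball about $p$ in finite time. So all homotopy groups of $M$ vanish. As $M$ is an absolute neighbourhood retract, it is contractible (Palais 1966). Q.E.D.

We end with the system considered by Khajeh Salehani and Markina (2012, Example 3.3).

**Example 3.6.** Let $1\le k<\infty$. Writing lifts of diffeomorphisms as $\phi(\theta)=\theta+v(\theta)$ identifies the universal cover of the group of orientation-preserving $C^k$ diffeomorphisms of the circle with the convex open set
$$\Omega=\{v\in C^k(S^1):1+v'>0\}.$$
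Consider on it the system
$$\dot\phi=u_1\cos\phi+u_2\sin\phi+u_3\cos2\phi+u_4\sin2\phi . \tag{11}$$
The four fields are smooth and everywhere independent. They generate all fields $a\circ\phi$ with $a$ a trigonometric polynomial. The values of these are dense, since composition with $\phi$ is an automorphism of $C^k(S^1)$.

By Theorem 3.1, a bounded Lipschitz feedback makes the identity globally asymptotically stable on $\Omega$, and hence locally asymptotically stable in the group, for the $C^k$ topology. In the Sobolev space $H^k(S^1)$, with an integer $k\ge2$, the same argument gives a smooth feedback. Two controls already suffice, since the fields $1$ and $\cos\phi+\cos2\phi$ generate the same Lie algebra.

In contrast, let (11) act on $N\ge5$ distinct points of the circle. The four fields are independent on this $N$-dimensional configuration space. By Brockett's theorem, no feedback depending on the positions of these points can stabilize them, although the whole circle can be stabilized.

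Finally, for $k=1$ no stabilizing feedback attracts a neighbourhood of the identity uniformly. By stability, the controls are uniformly bounded along trajectories starting near the identity. For a fixed time $T$ we then have $\phi_T=F\circ\phi_0$, where $\log F'$ has a Lipschitz constant independent of $\phi_0$. For $\phi_0=\theta+\delta n^{-1}\sin n\theta$, with $\delta>0$ small, this gives
$$\log\phi_T'(0)-\log\phi_T'(\pi/n)=\log\frac{1+\delta}{1-\delta}+O(1/n).$$
Thus, however large $T$ is, some initial states at $C^1$-distance of order $\delta$ from the identity are still at distance at least of order $\delta$ at time $T$.
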